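\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{lmodern}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vech}{\operatorname{vech}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Efficient estimation of conditional covariance matrices in
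growing dimension: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the inverse regression matrix
$\Cov(\E[X\vert Y])$ from $n$ observations when the dimension of $X$
grows with $n$. Let $r$ be the effective dimension of $X$ given $Y$,
and let $s$ be the smoothness of the inverse regression curve. We prove
that a uniformly efficient estimator in Frobenius norm exists if and
only if $n^{1-4s}\ll r\ll n$. Thus the barrier $s>1/4$ of the fixed
dimensional theory disappears when the dimension is large enough. The
estimator thresholds eigenvalues at each scale of a nested slicing, and
needs no density for $X$ or $Y$. No estimator that is a weighted sum of
the products $X_iX_j^\top$ crosses the barrier. We also obtain a
Cram\'er--Rao bound with the exact constant in growing dimension and,
for centered $X$ and uniform $Y$, the minimax rate for all $n$ and $r$.
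\end{abstract}

\section{Introduction}

Suppose that a real response $Y$ is related to a vector $X\in\R^p$ by
\[
Y=\varphi(X)+\epsilon ,
\]
with $\varphi$ unknown. For large $p$ this function cannot be estimated
without some structure. The structure proposed by \citet{li1991} is
\begin{equation}\label{eq:model}
Y=\phi(\upsilon_1^\top X,\ldots,\upsilon_d^\top X,\epsilon),
\qquad d\ll p .
\end{equation}
His sliced inverse regression recovers the span of the $\upsilon$'s from
the leading eigenvectors of
\[
\Sigma=\Cov(\E[X\vert Y]).
\]

Building on \citet{laurent1996} and \citet{dg2013}, \citet{dls2017}
constructed an asymptotically normal and efficient estimator of
$\Sigma$. In their theorem $p$ is fixed. Each triple $(X_i,X_j,Y)$ has a
compactly supported density, bounded above and below, whose smoothness
exceeds $3/4$ in their examples.

For fixed $p$ the critical smoothness is now known. Up to a sample
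covariance, an entry of $\Sigma$ is an expected conditional covariance.
It can be estimated efficiently when the regression functions have
smoothness $s>1/4$, under boundedness conditions on the density of $Y$
\citep{liu2017,mcclean2024}. The rate $n^{-1/2}$ is unattainable when
$s<1/4$ \citep{robins2009}. This exponent goes back to
\citet{bickel1988}. For the diagonal entries, which are Sobol' indices
up to normalization, we also refer to \citet{klein2023},
\citet{dgklp2023} and \citet{dette2026}. Limit theorems for slicing and
kernel estimators are in \citet{hsing1992} and \citet{zhu1996}.

Less is known when $p$ grows, although this case motivates
\eqref{eq:model}. \citet{zhu2006} proved consistency for
$p=o(\sqrt n)$. For the estimator with $H$ slices, \citet{lin2018}
obtained the operator norm error
$O_P(H^{-\vartheta}+H^2p/n+\sqrt{H^2p/n})$, where $\vartheta$ plays the
role of $2s$. This gives consistency for $p=o(n)$, but no choice of $H$
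gives the order $\sqrt{p/n}$. Under coordinatewise assumptions,
\citet{loubes2020} bounded the Frobenius risk of a kernel estimator and
of its banded version. \citet{lin2021} found minimax rates for the span
of the $\upsilon$'s, a different target that can be estimated with a
biased estimate of $\Sigma$. To our knowledge, neither an efficiency
theorem nor the minimax rate is available for $\Sigma$ itself in growing
dimension.

We address both questions. Let $r\le p$ be the effective dimension of
$X$ given $Y$; the reader may take $r=p$ at first. Our main result is
that efficient estimation in Frobenius norm is possible exactly when
\begin{equation}\label{eq:range}
r/n\to0\qquad\text{and}\qquad r/n^{1-4s}\to\infty .
\end{equation}
If $s>1/4$, efficiency therefore extends from fixed dimension to all
$r=o(n)$. If $s\le1/4$, it is impossible in fixed dimension and becomes
possible in high dimension, however small $s$ is. No assumption is made
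on the rank of $\Sigma$. The slicing, kernel and nearest neighbor
estimators cannot achieve this: we show that no weighted sum of the
products $X_iX_j^\top$ is efficient for $s\le 1/4$, in any dimension.

The construction combines several known ideas. We pair neighboring
observations as in the two-slice estimator studied by
\citet{hsing1992}. We threshold scale by scale, as \citet{gayraud1999}
and \citet{cai2006} did for scalar quadratic functionals. The
thresholding acts on eigenvalues, as in \citet{klt2011}. The noise level
that makes it effective is the one found for Gram matrices of
rectangular arrays by \citet{cai2018}.

Section~\ref{sec:method} defines and linearizes the estimator.
Section~\ref{sec:assumptions} lists the assumptions, and
Section~\ref{sec:asymptotics} states the efficiency results.
Section~\ref{sec:quadratic} gives the minimax rate and the lower bound
for quadratic estimators. The theorems are proved in
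Section~\ref{sec:proofs}, using the lemmas of
Section~\ref{sec:technical}.

\section{Methodology}\label{sec:method}

From now on $(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of
$(X,Y)\sim P$. We write $|\cdot|$ for the Euclidean norm, and
$\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius
and nuclear norms. Also, $\sym M=(M+M^\top)/2$. Put
\[
m(y)=\E[X\vert Y=y]-\E X,\qquad \xi=X-\E[X\vert Y],\qquad
\Gamma(y)=\Cov(X\vert Y=y).
\]
With $m=m(Y)$, we have $\Sigma=\E[mm^\top]$, and the efficient influence
function is
\[
\Psi=mm^\top-\Sigma+m\xi^\top+\xi m^\top .
\]
For centered $X$, its $(i,j)$ entry is the function $H_1-\sigma_{ij}$ of
\citet{dls2017}. Let $\bar\Psi_n$ be the sample mean of $\Psi$. The sum
of their asymptotic variances $C_{ij}(f)$ over all entries is
\begin{equation}\label{eq:V}
V(P)=\E\|\Psi\|_F^2=\E\|mm^\top-\Sigma\|_F^2
+2\E\bigl[|m|^2\tr\Gamma+m^\top\Gamma m\bigr].
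\end{equation}

We take $n=2N$; if $n$ is odd, the last observation is discarded. Sort
the sample by increasing $Y$, breaking ties at random, and let
$X_{(i)}$, $m_{(i)}$, $\xi_{(i)}$ be the values attached to rank $i$.
Let $A$ and $B$ be the $N\times p$ matrices with rows $X_{(2i-1)}^\top$
and $X_{(2i)}^\top$.

For a power of two $k$, cut $\{1,\ldots,N\}$ into the slices
$\{i:(a-1)N/k<i\le aN/k\}$, $a=1,\ldots,k$. Let $\Pi_k$ be the
orthogonal projection of $\R^N$ onto the vectors that are constant on
each slice. These projections are nested, and $\Pi_k=I$ for $k\ge N$.

Fix an integer $r<N$, a power of two $K<N$ and a number $\lambda>0$. Let
$k_0=K$, let $k_1$ be the smallest power of two strictly larger than
$\max(K,r)$, and let $k_{j+1}=2k_j$ for $j\ge1$. Let $J$ be the first
index with $k_J\ge N$. Then $J\ge1$, and $r<k_j<n$ for $1\le j\le J$.
Set
\[
Q_0=\Pi_K-\Pi_1,\qquad Q_j=\Pi_{k_j}-\Pi_{k_{j-1}}\ \ (j\ge1),\qquad
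S_j=\frac1N\sym(A^\top Q_jB).
\]
For a symmetric matrix $S$, let $\soft_\tau(S)$ be the matrix obtained
by replacing each eigenvalue $x$ by $\sign(x)(|x|-\tau)_+$. Our
estimator is
\begin{equation}\label{eq:estimator}
\hS=S_0+\sum_{j=1}^J\soft_{\tau_j}(S_j),\qquad
\tau_j=\lambda\,\frac{\sqrt{rk_j}}{N}.
\end{equation}
It uses only the ranks of the responses, and requires at most $\log_2n$
eigendecompositions.

To linearize it, let $M_A,M_B$ and $\Xi_A,\Xi_B$ be defined like $A,B$,
with $m$ and $\xi$ in place of $X$. Denote their average rows by
$\bar m_A,\bar m_B,\bar\xi_A,\bar\xi_B$. Since $Q_j$ annihilates
constants, $S_j=T_j+Z_j+W_j$, where
\begin{gather*}
T_j=\frac1N\sym(M_A^\top Q_jM_B),\qquad
W_j=\frac1N\sym(\Xi_A^\top Q_j\Xi_B),\\
Z_j=\frac1N\sym(M_A^\top Q_j\Xi_B+\Xi_A^\top Q_jM_B).
\end{gather*}

\begin{prop}[Linearization of $\hS$]\label{prop:lin}
We have
\[
\hS-\Sigma=\bar\Psi_n+W_0
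+\sum_{j=1}^J\bigl\{\soft_{\tau_j}(S_j)-T_j-Z_j\bigr\}+R_n,
\]
where, with $d_i=m_{(2i)}-m_{(2i-1)}$,
\begin{multline*}
R_n=-\frac1n\sum_{i=1}^Nd_id_i^\top
-\frac1N\sym\sum_{i=1}^Nd_i(\xi_{(2i)}-\xi_{(2i-1)})^\top\\
-\sym\bigl(\bar m_A\bar m_B^\top+\bar m_A\bar\xi_B^\top
+\bar\xi_A\bar m_B^\top\bigr).
\end{multline*}
\end{prop}

Here is the reason for thresholding. At a scale $k\ge r$ the noise $W_j$
can have squared Frobenius norm of order $r^2k/n^2$, but its operator
norm is only of order $\sqrt{rk}/n$. Smoothness bounds the
\emph{nuclear} norm of the signal $T_j$ by a multiple of $k^{-2s}$.
After thresholding, the squared error is controlled by the product
$k^{-2s}\sqrt{rk}/n$. At the finest scale $k\approx n$, this product is
negligible with respect to $r/n$ exactly when $r\gg n^{1-4s}$.

\section{Main Results}

\subsection{Notations and Assumptions}\label{sec:assumptions}

Fix $s\in(0,1/2]$ and $L,\sigma>0$. The letters $C$ and $c$ denote
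positive constants that depend only on $(s,L,\sigma)$ and may change
from line to line. Let $r\in\{1,\ldots,p\}$ and $\rho\in[0,1]$. Let
$F_Y^{-1}$ be the quantile function of $Y$, and put
$g=m\circ F_Y^{-1}$.

\begin{assumption}\label{A1}
There is a positive semidefinite matrix $G$ with $\|G\|\le\sigma^2$ and
$\tr G\le\sigma^2r$ such that, almost surely,
$\E[e^{v^\top\xi}\vert Y]\le e^{v^\top Gv/2}$ for all $v\in\R^p$.
\end{assumption}

\begin{assumption}\label{A2}
$\E|m(Y)|^6\le L^6$.
\end{assumption}

\begin{assumption}\label{A3}
For all $h\in(0,1)$,
\[
\omega(h):=\int_0^{1-h}|g(u+h)-g(u)|^2\,du\le L^2h^{2s}+\rho .
\]
\end{assumption}

Let $\cP_{s,r}(L,\sigma,\rho)$ be the set of laws satisfying these
assumptions, and write $\cP_{s,r}=\cP_{s,r}(L,\sigma,0)$. The slack
$\rho$ is needed only for the neighborhoods in Theorem~\ref{thm:CR}.

With $r=p$, Assumption~\ref{A1} says that $X$ is conditionally
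sub-Gaussian. Smaller values of $r$ allow $p\gg n$. The assumption
implies $\Gamma(Y)\preceq G$, and therefore
\begin{equation}\label{eq:Vbound}
V(P)\le\E|m|^4+4\sigma^2r\,\E|m|^2\le Cr .
\end{equation}
By \eqref{eq:V}, $V(P)$ is of exact order $r$ as soon as $\tr\Sigma\ge c$
and $\tr\Gamma(Y)\ge cr$.

Assumption~\ref{A3} concerns only the curve $m$. It holds in the
following cases.
\begin{itemize}
\item $Y$ has any law on $[0,1]$ and $|m(y)-m(y')|\le L|y-y'|^s$. This
follows from Jensen's inequality and
$\int_0^{1-h}(F_Y^{-1}(u+h)-F_Y^{-1}(u))\,du\le h$.
\item $Y$ has any law on $[0,1]^q$, $q\ge2$, and $m$ is H\"older with
exponent $qs\le1$. We replace $Y$ by its smallest preimage under a
$1/q$-H\"older space-filling curve and apply the first case.
\item The dimension $p$ is fixed, and the joint densities of two
coordinates of $X$ and $Y$ are bounded above and below on a cube, with
Nikol'skii smoothness at least $s$ in $y$. Then $m$ has the same
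smoothness and $F_Y$ is bi-Lipschitz. It remains to change variables in
$\omega(h)\le2h^{-1}\iint_{|u-v|\le h}|g(u)-g(v)|^2du\,dv$.
\end{itemize}
The last case covers the Nikol'skii example of \citet{dls2017}, though
not their abstract ellipsoids in an arbitrary basis.

\subsection{Asymptotic behavior of the estimator}\label{sec:asymptotics}

We start with a finite sample bound for the remainder of the
linearization. It does not involve $p$.

\begin{thm}\label{thm:expansion}
Let $n=2N$, $r<N$, $K<N$ and $\lambda\ge72\sigma^2$. For every
$P\in\cP_{s,r}(L,\sigma,\rho)$,
\[
\frac nr\,\E\|\hS-\Sigma-\bar\Psi_n\|_F^2
\le C\Bigl(\frac{Kr}{n}+\lambda\delta+\delta^2+e^{-c\lambda r}\Bigr),
\]
where
\[
\delta=K^{-2s}+\rho\sqrt{\frac nr}+\frac1{\sqrt r}\times
\begin{cases}
n^{1/2-2s},&s<1/4,\\
\log^2(n/K),&s=1/4,\\
K^{1/2-2s},&s>1/4.
\end{cases}
\]
\end{thm}

Now let $r$ and $p$ depend on $n$ in an arbitrary way. We call a
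sequence of estimators $\tS$ \emph{efficient on $\cP_{s,r}$} if
\begin{equation}\label{eq:efficient}
\sup_{P\in\cP_{s,r}}\E\|\tS-\Sigma-\bar\Psi_n\|_F^2=o(r/n).
\end{equation}
For fixed $p$, this is uniform asymptotic linearity in quadratic mean
with the efficient influence function. In general, by
\eqref{eq:Vbound}, it implies
\begin{equation}\label{eq:risk}
\sup_{P\in\cP_{s,r}}\bigl|\,n\,\E\|\tS-\Sigma\|_F^2-V(P)\bigr|=o(r).
\end{equation}

\begin{thm}[Sharp threshold]\label{thm:threshold}
An efficient sequence of estimators on $\cP_{s,r}$ exists if and only if
$r/n\to0$ and $r/n^{1-4s}\to\infty$. In that case $\hS$ is efficient for
a suitable choice of $K$ and $\lambda$.
\end{thm}

Little is lost if $s$, $L$ and $\sigma$ are unknown. Let $K$ be the
largest power of two not exceeding $\sqrt{n/r}$, and let
$\lambda=\log(n/r)$. By Theorem~\ref{thm:expansion}, this single
estimator is efficient whenever $n^{1-4s}\log^6n\ll r\ll n$.

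In growing dimension, classical theory does not exclude that shrinkage
improves on the constant $V(P)$. The next theorem does. Let
$\mathcal V_\eta(P)$ be the set of laws $P'$ that have the same marginal
for $Y$ as $P$ and satisfy
$\chi^2(P'_{X\vert Y},P_{X\vert Y})\le\eta^2$ almost surely.

\begin{thm}[Cram\'er--Rao bound in growing dimension]\label{thm:CR}
Let $r=p\to\infty$, $\eta\to0$ and $n\eta^2/p\to\infty$. For every
sequence $P=P_n\in\cP_{s,p}$,
\[
\inf_{\tS}\ \sup_{P'\in\mathcal V_\eta(P)}
n\,\E_{P'}\|\tS-\Sigma(P')\|_F^2\ \ge\ V(P)-o(p).
\]
If in addition \eqref{eq:range} holds and $n\eta^4/p\to0$, then for
suitable $K$ and $\lambda$,
\[
\sup_{P'\in\mathcal V_\eta(P)}
n\,\E_{P'}\|\hS-\Sigma(P')\|_F^2=V(P)+o(p).
\]
\end{thm}

Under \eqref{eq:range}, the radius $\eta=(p/n)^{1/3}$ meets all the
conditions. For fixed $p$, \eqref{eq:efficient} and the central limit
theorem for $\bar\Psi_n$ give the conclusion of \citet{dls2017} down to
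the known exponent $1/4$.

\begin{cor}
Let $p$ be fixed, $s>1/4$ and $P\in\cP_{s,p}$. With $K$ and $\lambda$ as
in Theorem~\ref{thm:threshold},
\[
\sqrt n\,\vech(\hS-\Sigma)\xrightarrow{\ \mathcal D\ }
\mathcal N\bigl(0,\Cov(\vech\Psi)\bigr),
\]
and the second moments converge as well. Here $\vech$ lists the entries
on and below the diagonal.
\end{cor}

\section{Estimation of matrix-valued quadratic functionals}
\label{sec:quadratic}

We next quantify the loss outside the range \eqref{eq:range}. Let
$\cP^u_{s,r}$ be the set of laws in $\cP_{s,r}$ for which $\E X=0$ and
$Y$ is uniform on $[0,1]$. On this class the target is the quadratic
functional $\int_0^1mm^\top$.

\begin{thm}[Minimax rate]\label{thm:rate}
For all $n\ge2$ and $1\le r\le p$,
\[
\inf_{\tS}\sup_{P\in\cP^u_{s,r}}\E\|\tS-\Sigma\|_F^2\ \asymp\
\min\Bigl\{1,\ \frac rn+\Bigl(\frac r{n^2}\Bigr)^{\frac{4s}{1+4s}}\Bigr\},
\]
with constants depending only on $(s,L,\sigma)$. The same holds for the
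squared operator norm. If $r\ge n^{1-4s}$, both statements also hold on
the whole class $\cP_{s,r}$.
\end{thm}

For $r=1$ this is the classical rate $n^{-1}+n^{-8s/(1+4s)}$. The two
terms are related by
\begin{equation}\label{eq:ratio}
\Bigl(\frac r{n^2}\Bigr)^{\frac{4s}{1+4s}}
=\frac rn\Bigl(\frac{n^{1-4s}}r\Bigr)^{\frac1{1+4s}} .
\end{equation}

We call an estimator \emph{quadratic} if it has the form
$\sum_{i,i'}w_{ii'}X_iX_{i'}^\top$, with real weights that are arbitrary
functions of $Y_1,\ldots,Y_n$. This includes the usual slicing, kernel,
series and nearest neighbor estimators, with or without removal of the
diagonal terms.

\begin{thm}\label{thm:quadratic}
Let $r\le n$. For every quadratic estimator $\tS$,
\[
\sup_{P\in\cP^u_{s,r}}\E\|\tS-\Sigma\|_F^2\ge
c\Bigl(\frac{r^2}{n^2}\Bigr)^{\frac{4s}{1+4s}} .
\]
If $s\le1/4$, no sequence of quadratic estimators is efficient on
$\cP_{s,r}$, whatever the sequence $r$.
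\end{thm}

For example, take $s=1/8$ and $r=n^{2/3}$. Then $\hS$ is efficient, with
risk of order at most $n^{-1/3}$, while every quadratic estimator has
maximal risk at least $cn^{-2/9}$. For scalar functionals,
\citet{cai2005} found that quadratic estimators can be suboptimal over
sparse classes. In our setting no sparsity is assumed, and the gain
comes from the spectrum of each scale.

\section{Conclusion}

We have determined when $\Cov(\E[X\vert Y])$ can be estimated
efficiently in Frobenius norm. The effective dimension must be
negligible with respect to $n$ and must dominate $n^{1-4s}$. One
estimator, based on ranks and eigenvalue thresholding, covers this whole
range.

The result concerns the matrix as a whole. When $s<1/4$, a single entry
still cannot be estimated uniformly at the rate $n^{-1/2}$. Two
questions are left open. Theorem~\ref{thm:CR} is proved for $r=p$ only.
Below the threshold $r=n^{1-4s}$, the upper bound in
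Theorem~\ref{thm:rate} uses the law of $Y$, and we make no claim about
the exact rate when this law is unknown.

\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

We break ties with independent uniform variables $V_i$ and put
$U_i=F_Y(Y_i-)+V_i\{F_Y(Y_i)-F_Y(Y_i-)\}$. The $U_i$ are independent and
uniform on $(0,1)$, and $m_{(i)}=g(U_{(i)})$ almost surely. Let
$\mathcal F$ be the $\sigma$-field generated by the $(Y_i,V_i)$. Given
$\mathcal F$, the $\xi_{(i)}$ are independent and centered, and they
satisfy the bound of Assumption~\ref{A1}. In particular
$\E[|\xi_{(i)}|^2\vert\mathcal F]\le\sigma^2r$. For a random matrix we
write $\|M\|_{(2)}=(\E\|M\|_F^2)^{1/2}$.

Let $\psi=\one_{[0,1/2)}-\one_{[1/2,1)}$. For an integer $k\ge1$ and
$\varepsilon\in\{\pm1\}^k$, put
$\phi_\varepsilon(y)=\sum_{a=1}^k\varepsilon_a\psi(ky-a+1)$. On $[0,1)$
this function has mean zero, modulus one and fewer than $2k$ jumps.
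Hence
\begin{equation}\label{eq:phi}
\int_0^{1-h}|\phi_\varepsilon(y+h)-\phi_\varepsilon(y)|^2dy
\le4\min(1,2kh)\le8(kh)^{2s}.
\end{equation}
In the lower bounds for $\cP^u_{s,r}$ we construct $X$ in $\R^r$ and
append $p-r$ zero coordinates. Only the upper left $r\times r$ block of
an estimator is then considered.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lin}}]
It suffices to show that
$\sum_{j=0}^J(T_j+Z_j)=\Sigma+\bar\Psi_n+R_n$. We have
$\sum_{j=0}^JQ_j=I-\Pi_1$. The contribution of $-\Pi_1$ is the last term
of $R_n$. The contribution of $I$ is
\[
\frac1N\sum_{i=1}^N\sym\bigl(m_{(2i-1)}m_{(2i)}^\top
+m_{(2i-1)}\xi_{(2i)}^\top+m_{(2i)}\xi_{(2i-1)}^\top\bigr).
\]
In the first product use
$2\sym(ab^\top)=aa^\top+bb^\top-(b-a)(b-a)^\top$. In the other two use
$m_{(2i-1)}=m_{(2i)}-d_i$ and $m_{(2i)}=m_{(2i-1)}+d_i$. We obtain the
first two terms of $R_n$, plus
\[
\frac1n\sum_{i=1}^n\bigl(m_{(i)}m_{(i)}^\top+m_{(i)}\xi_{(i)}^\top
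+\xi_{(i)}m_{(i)}^\top\bigr)=\Sigma+\bar\Psi_n.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:expansion}}]
We bound the terms of Proposition~\ref{prop:lin}. The projection $Q_j$
has rank at most $k_j$. Lemma~\ref{lem:noise}, applied given
$\mathcal F$ with $Q=Q_0/N$, yields
\begin{equation}\label{eq:W0}
\|W_0\|_{(2)}^2\le CKr^2/n^2 .
\end{equation}

For $j\ge1$ put $t_j=n^{-1}(\|Q_jM_A\|_F^2+\|Q_jM_B\|_F^2)$. Since
$Q_j\preceq I-\Pi_{k_{j-1}}$ and $k_{j-1}<N$, Lemma~\ref{lem:spacings}
gives $\E t_j\le L^2k_{j-1}^{-2s}+\rho$. Moreover,
\[
\|T_j\|_*\le\frac1N\|Q_jM_A\|_F\|Q_jM_B\|_F\le t_j,\qquad
\E[\|Z_j\|_F^2\vert\mathcal F]\le\frac{2\sigma^2r}{N}\,t_j\le\tau_jt_j .
\]
The bound on $Z_j$ uses the conditional independence of the rows of
$\Xi_A$ and $\Xi_B$, and then $k_j>r$. The inequality $k_j>r$ also
allows us to apply Lemma~\ref{lem:noise} with $Q=Q_j/N$ and
$b=\sqrt{rk_j}/N$. Together with Lemma~\ref{lem:soft}, this gives
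\[
\|\soft_{\tau_j}(S_j)-T_j-Z_j\|_{(2)}
\le C\sqrt{\tau_j\E t_j}+C\frac{\sqrt{k_j}}{n}\,e^{-c\lambda r}.
\]
The $k_j$ grow geometrically and are less than $n$, so the last terms
sum to at most $Cn^{-1/2}e^{-c\lambda r}$. Using $k_1\le2\max(K,r)$ and
$k_j=2k_{j-1}$ for $j\ge2$, we also get
\begin{align*}
\sum_{j=1}^J\sqrt{\tau_j\E t_j}
&\le C\sqrt{\frac{\lambda r}n}\sum_{j=1}^J
\Bigl(\frac{k_j}r\Bigr)^{1/4}\bigl(k_{j-1}^{-s}+\sqrt\rho\bigr)\\
&\le C\sqrt{\frac{\lambda r}n}\Bigl\{K^{-s}
+r^{-1/4}\sum_{K\le k<N}k^{1/4-s}
+\sqrt\rho\Bigl(\frac nr\Bigr)^{1/4}\Bigr\},
\end{align*}
where $k$ runs over powers of two. In each of the three cases defining
$\delta$, the braces are at most $C\sqrt\delta$. By Minkowski's
inequality,
\begin{equation}\label{eq:bands}
\frac nr\Bigl\|\sum_{j=1}^J\{\soft_{\tau_j}(S_j)-T_j-Z_j\}\Bigr\|_{(2)}^2
\le C(\lambda\delta+e^{-c\lambda r}).
\end{equation}

Finally, let $a_n=n^{-2s}+\rho$. In all three cases
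$a_n\le C\delta\sqrt{r/n}$. Hence $\sqrt{a_n}\le C(\delta+\sqrt{r/n})$.
Also $\sqrt{r/n}\le Kr/n+1/K\le Kr/n+\delta$. Lemma~\ref{lem:R} now
gives
\begin{equation}\label{eq:Rn}
\frac nr\|R_n\|_{(2)}^2\le C\Bigl(\frac nra_n^2+\sqrt{a_n}\Bigr)
\le C\Bigl(\delta^2+\delta+\frac{Kr}n\Bigr).
\end{equation}
The theorem follows from \eqref{eq:W0}, \eqref{eq:bands} and
\eqref{eq:Rn}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}}]
Assume \eqref{eq:range}. Discarding one observation is harmless, because
$\|\bar\Psi_n-\bar\Psi_{n-1}\|_{(2)}^2=V(P)/(n(n-1))$. Let $K$ be the
largest power of two not exceeding $\sqrt{n/r}$ if $s\ne1/4$, and not
exceeding $\max(\sqrt{n/r},n/r^2)$ if $s=1/4$. In the latter case
$r\to\infty$ and $n/K\le2r^2$. In all cases $K\to\infty$, $Kr/n\to0$ and
$\delta\to0$. With $\lambda=\max(72\sigma^2,\delta^{-1/2})$, the bound
of Theorem~\ref{thm:expansion} tends to zero.

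Conversely, let $\tS$ be efficient. Lemma~\ref{lem:gauss}(b) forces
$r/n\to0$. On the laws of Lemma~\ref{lem:rough} we have $V(P)=o(r)$
uniformly, so by \eqref{eq:risk} the risk of $\tS$ is $o(r/n)$ there.
That lemma and \eqref{eq:ratio} then give $n^{1-4s}/r\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:CR}}]
For the lower bound we use the multivariate van Trees argument of
\citet{gill1995}, in a submodel with $O(p)$ parameters.

Fix an integer $k\ge1$, and let $n$ be large enough that $p\ge k$ and
$\eta\le1$. Let $O$ be a $p\times k$ matrix with orthonormal columns
whose range contains the $k$ values of the function $\bar g_k$ of
Lemma~\ref{lem:step}. Put
\[
f(y)=O^\top m(y)\one\{|m(y)|\le k\},\qquad \mu=Of .
\]
Then $|f|\le k$, and
$\E|\mu-m|^2\le L^2k^{-2s}+L^6k^{-4}\le Ck^{-2s}$.

Let $\Lambda_y(t)=\log\E[e^{t^\top\xi}\vert Y=y]$, so that
$0\le\Lambda_y(t)\le\sigma^2|t|^2/2$. Put
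$\beta=\eta/(2\sigma k\sqrt{pk})$. For
$\Theta\in[-\beta,\beta]^{p\times k}$ define
\[
\frac{dP_\Theta}{dP}=\exp\{t^\top\xi-\Lambda_Y(t)\},\qquad
t=\Theta f(Y).
\]
The law of $Y$ is unchanged, and $|t|\le\eta/(2\sigma)$. The conditional
$\chi^2$ divergence equals
$e^{\Lambda_Y(2t)-2\Lambda_Y(t)}-1\le e^{\eta^2/2}-1\le\eta^2$. Thus
$P_\Theta\in\mathcal V_\eta(P)$. We index by $\Theta$ the quantities
attached to $P_\Theta$.

Let $\partial_{ij}$ denote differentiation in $\Theta$ in the direction
$D^{ij}=(e_ie_j^\top+e_je_i^\top)O$. Then
$D^{ij}f=\mu_je_i+\mu_ie_j$, and $\sum_{i,j}\|D^{ij}\|_F^2\le4pk$. The
score of one observation in this direction is
$\mu_j\xi_{\Theta,i}+\mu_i\xi_{\Theta,j}$, and
$\partial_{ij}\E_\Theta[X\vert Y]=\Gamma_\Theta D^{ij}f$.
Differentiation under the expectation is legitimate because $f$ and
$\Gamma_\Theta$ are bounded. Since $\E m_\Theta=0$, we find
\begin{align*}
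a(\Theta)&:=\sum_{i,j}\partial_{ij}(\Sigma_\Theta)_{ij}
=2\E\bigl[m_\Theta^\top\mu\,\tr\Gamma_\Theta
+m_\Theta^\top\Gamma_\Theta\mu\bigr],\\
I(\Theta)&:=\E_\Theta\|\mu\xi_\Theta^\top+\xi_\Theta\mu^\top\|_F^2
=2\E\bigl[|\mu|^2\tr\Gamma_\Theta+\mu^\top\Gamma_\Theta\mu\bigr].
\end{align*}
By \eqref{eq:V} and Lemma~\ref{lem:neighbor}, both differ from $V(P)$ by
at most $Cp(\eta+k^{-s}+1/p)$.

Give $\Theta$ the density
$\nu(\Theta)=\prod_{i,l}\beta^{-1}\cos^2(\pi\Theta_{il}/(2\beta))$. It
vanishes on the boundary, and its Fisher information matrix is
$\pi^2\beta^{-2}$ times the identity. Let $\ell_\Theta$ be the density
of the sample with respect to $P^{\otimes n}$. For an estimator with
finite Bayes risk, integration by parts gives
\[
\sum_{i,j}\iint(\tS-\Sigma_\Theta)_{ij}\,
\partial_{ij}(\ell_\Theta\nu)\,d\Theta\,dP^{\otimes n}=\int a\,\nu .
\]
By the Cauchy--Schwarz inequality,
\[
n\int\E_\Theta\|\tS-\Sigma_\Theta\|_F^2\,\nu
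\ \ge\ \frac{(\int a\,\nu)^2}{\int I\,\nu+4\pi^2pk/(n\beta^2)}
\ \ge\ \frac{(V(P)-x)_+^2}{V(P)+x}\ \ge\ V(P)-3x,
\]
where $x=Cp\{\eta+k^{-s}+1/p+k^4p/(n\eta^2)\}$. We have
$\limsup_nx/p\le Ck^{-s}$, and $k$ is arbitrary. This proves the lower
bound.

For the upper bound, Lemma~\ref{lem:neighbor} shows that for large $n$
\[
\mathcal V_\eta(P)\subset
\cP_{s,p}(2L+2\sigma,\,6\sigma,\,8\sigma^2\eta^2),
\]
and that $|V(P')-V(P)|\le C(p\eta+1)$ on $\mathcal V_\eta(P)$. Take $K$
as in the proof of Theorem~\ref{thm:threshold}. Since
$\eta^2\sqrt{n/p}\to0$, we still have $\delta\to0$. With
$\lambda=\max(72(6\sigma)^2,\delta^{-1/2})$,
Theorem~\ref{thm:expansion} gives \eqref{eq:efficient}, and hence
\eqref{eq:risk}, uniformly on $\mathcal V_\eta(P)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
The lower bounds in both norms follow from Lemmas~\ref{lem:gauss}(a)
and~\ref{lem:rough}. For the upper bounds it suffices to treat the
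Frobenius norm and $n=2N$. If $r\ge N$, the zero matrix has risk at most
$L^4$. So let $r<N$.

Suppose first that $r\ge n^{1-4s}$. Take $\lambda=72\sigma^2$, and let
$K$ be the largest power of two strictly below $N/r$. Then $Kr\le n$,
$n/K\le4r$ and $\delta\le C$. By Theorem~\ref{thm:expansion} and
\eqref{eq:Vbound}, the risk of $\hS$ is at most $Cr/n$ on $\cP_{s,r}$.

Now suppose that $r<n^{1-4s}$, so that $s<1/4$, and let
$P\in\cP^u_{s,r}$. In the rest of the proof $k$ runs over powers of two.
Let $k^*$ be the smallest one with $k^*\ge(n^2/r)^{1/(1+4s)}$. Put
\[
\psi_{ka}(y)=\sqrt k\,\psi(ky-a+1),\quad
\mathcal K_k(y,y')=\sum_{a=1}^k\psi_{ka}(y)\psi_{ka}(y'),\quad
\theta_{ka}=\int_0^1m\psi_{ka}.
\]
Let $m^{(k)}=\sum_a\theta_{ka}\psi_{ka}$ and
$T^{(k)}=\sum_a\theta_{ka}\theta_{ka}^\top$. By Parseval's identity and
Lemma~\ref{lem:step},
\[
\Sigma=\sum_kT^{(k)},\qquad
\sum_{k'\ge k}\|T^{(k')}\|_*=\sum_{k'\ge k}\E|m^{(k')}|^2\le L^2k^{-2s}.
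\]
Split the unsorted sample into two halves $(X_i,Y_i)$ and $(X_i',Y_i')$,
$i\le N$. Define
\[
Q^{(k)}_{ii'}=\frac{\mathcal K_k(Y_i,Y'_{i'})}{N^2},\qquad
S^{(k)}=\sym\sum_{i,i'}Q^{(k)}_{ii'}X_iX_{i'}'^\top,
\]
and $b_k=\sqrt r\|Q^{(k)}\|_F+r\|Q^{(k)}\|$. We use the estimator
$\tS=\sum_{k<k^*}\soft_{\lambda b_k}(S^{(k)})$ with
$\lambda=72\sigma^2$.

We first bound $b_k$. Since $\int\mathcal K_k(y,y')^2dy'=k$, we have
$\E\|Q^{(k)}\|_F^2=k/N^2$. Let $N_a$ and $N_a'$ count the responses of
the two halves in $[(a-1)/k,a/k)$. Then
$\|Q^{(k)}\|=kN^{-2}\max_a\sqrt{N_aN_a'}$. By Jensen's inequality,
$\E\max_aN_a\le\log(k\,\E e^{N_1})\le\log k+2N/k$. The halves are
independent, so
\[
(\E\|Q^{(k)}\|^2)^{1/2}\le2/N+k\log k/N^2 .
\]
For $k<k^*$ we have $(\sqrt{rk}/n)\log k\le k^{-2s}\log k\le C$.
Therefore $\E b_k\le C(\sqrt{rk}+r)/n$.

Write $S^{(k)}=T^{(k)}+Z^{(k)}+W^{(k)}$, where
$W^{(k)}=\sym\sum Q^{(k)}_{ii'}\xi_i\xi_{i'}'^\top$. The matrix
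$Z^{(k)}$ is a sum of three terms. Two are linear in the noise, and each
of them has mean square at most
\[
\frac{\sigma^2r}N\,
\E\Bigl|\frac1N\sum_i\mathcal K_k(Y_i,Y_1')m(Y_i)\Bigr|^2
\le\frac{\sigma^2r}N\Bigl(\E|m^{(k)}|^2+\frac kN\E|m|^2\Bigr).
\]
The third is the symmetric part of the centered two-sample $U$-statistic
with kernel $\mathcal K_k(y,y')m(y)m(y')^\top$. By Hoeffding's
decomposition, its mean square is at most
\[
\frac2N\E\bigl[|m|^2|m^{(k)}|^2\bigr]+\frac k{N^2}\E|m|^4 .
\]
The function $m^{(k)}$ is a difference of two conditional expectations
of $m$, so its $\mathbb L^6$ norm is at most $2L$. H\"older's inequality
with exponents $(3,6,2)$ gives $\E[|m|^2|m^{(k)}|^2]\le2L^4k^{-s}$.
Altogether,
\[
\|Z^{(k)}\|_{(2)}^2\le C(rk^{-s}/n+rk/n^2).
\]

We apply Lemma~\ref{lem:soft}, and Lemma~\ref{lem:noise} given the
responses. If $b_k=0$ then $W^{(k)}=0$ and the latter lemma is not
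needed. We get
\begin{multline*}
\|\tS-\Sigma\|_{(2)}\le L^2(k^*)^{-2s}\\
+C\sum_{k<k^*}\Bigl\{k^{-s}\Bigl(\frac{\sqrt{rk}+r}n\Bigr)^{1/2}
+k^{-s/2}\sqrt{\frac rn}+\frac{\sqrt{rk}}n\Bigr\}.
\end{multline*}
Since $s<1/4$ and $\sqrt{rk^*}/n\le C(k^*)^{-2s}$, summing the geometric
series gives the bound $C\{\sqrt{r/n}+(k^*)^{-2s}\}$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:quadratic}}]
Symmetrizing an estimator does not increase its error, so we may assume
that $w=(w_{ii'})$ is symmetric. Let $Y$ be uniform, and let
$\zeta\sim\mathcal N(0,I_r)$ be independent of $Y$. Put
$k=\lceil(n/r)^{2/(1+4s)}\rceil$ and $\kappa=Lk^{-s}/3$. Consider the
laws given by
\[
X=\sigma\zeta\qquad\text{and}\qquad
X=\kappa\phi_\varepsilon(Y)e_1+\sigma\zeta,\quad
\varepsilon\in\{\pm1\}^k .
\]
They belong to $\cP^u_{s,r}$ by \eqref{eq:phi}. Let $\mathcal R^2$ be
the largest risk of $\tS$ over these laws. We may assume it is finite.

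Under the first law, given the responses, $\tS$ has mean
$\sigma^2(\tr w)I_r$, and the variances of its entries sum to
$r(r+1)\sigma^4\|w\|_F^2$. Hence
\[
\E|\tr w|\le\mathcal R/\sigma^2,\qquad
\|w\|_{(2)}\le\mathcal R/(r\sigma^2).
\]
Let $\gamma(y,y')$ be the average of
$\phi_\varepsilon(y)\phi_\varepsilon(y')$ over $\varepsilon$. Then
$\gamma(y,y)=1$ and $\E\gamma(Y_1,Y_2)^2=1/k$. Under each of the other
laws $\Sigma_{11}=\kappa^2$. Averaging $\E\tS_{11}$ over $\varepsilon$
gives
\begin{align*}
\kappa^2-\mathcal R
&\le(\sigma^2+\kappa^2)\E\tr w
+\kappa^2\,\E\sum_{i\ne i'}w_{ii'}\gamma(Y_i,Y_{i'})\\
&\le C\mathcal R+\kappa^2\,\frac{\mathcal R}{r\sigma^2}\,
\frac n{\sqrt k}\ \le\ C\mathcal R,
\end{align*}
because $k^{2s+1/2}\ge n/r$. Thus
$\mathcal R^2\ge c\kappa^4\ge c(r/n)^{8s/(1+4s)}$.

If the sequence $\tS$ were efficient, Theorem~\ref{thm:threshold} would
give $r/n\to0$. Then $V(P)\le Cr\kappa^2=o(r)$ on these laws, and
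\eqref{eq:risk} would give $\mathcal R^2=o(r/n)$. For $s\le1/4$ this
contradicts the lower bound.
\end{proof}

\subsection{Technical Results}\label{sec:technical}

The first lemma adapts the nuclear norm oracle inequality of
\citet{klt2011}.

\begin{lem}[Eigenvalue thresholding]\label{lem:soft}
For symmetric matrices $T,Z,W$ and $\tau\ge0$,
\[
\|\soft_\tau(T+Z+W)-T\|_F\le\sqrt{2\tau\|T\|_*}+\|Z\|_F
+\|W\|_F\one\{\|W\|>\tau\}.
\]
\end{lem}

\begin{proof}
The map $\soft_\tau$ is the proximal map of $\tau\|\cdot\|_*$, so it is
$1$-Lipschitz for the Frobenius norm. It therefore suffices to treat
$Z=0$ and $\|W\|\le\tau$. Let $H=\soft_\tau(T+W)$ and $D=T+W-H$. Then
$\|D\|\le\tau$ and
$\langle D,H\rangle=\tau\|H\|_*\ge\langle W,H\rangle$. Hence
\[
\|H-T\|_F^2=\langle W-D,H\rangle-\langle W-D,T\rangle
\le2\tau\|T\|_*.\qedhere
\]
\end{proof}

The proof of the next lemma uses the change of measure technique of
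\citet{catoni2017} and \citet{zhivotovskiy2024}.

\begin{lem}[Bound for the quadratic noise]\label{lem:noise}
Let $x_1,\ldots,x_N,y_1,\ldots,y_N$ be independent random vectors of
$\R^p$. Suppose that their moment generating functions are at most
$e^{v^\top Gv/2}$, with $G$ as in Assumption~\ref{A1}. Let $Q$ be a
nonzero $N\times N$ matrix and
$W=\sym\sum_{i,i'}Q_{ii'}x_iy_{i'}^\top$. Then
$\E\|W\|_F^2\le\sigma^4r^2\|Q\|_F^2$. Moreover, if
$b\ge\max(\sqrt r\|Q\|_F,r\|Q\|)$ and $\lambda\ge72\sigma^2$, then
\[
\E\bigl[\|W\|_F^2\one\{\|W\|>\lambda b\}\bigr]
\le C\|Q\|_F^2\,e^{-c\lambda r}.
\]
\end{lem}

\begin{proof}
Symmetrization increases neither norm, so we may drop it. The matrices
$x_iy_{i'}^\top$ are orthogonal in $\mathbb L^2$, which gives the first
claim.

Fix $u,v\in\R^p$ and let $a=(u^\top Gu\;v^\top Gv)^{1/2}$. Let
$\zeta,\zeta'$ be independent $\mathcal N(0,I_N)$ vectors, and let $q_l$
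be the singular values of $Q$. We compare moment generating functions,
first in $x$ and then in $y$. For $|t|a\|Q\|\le1/2$ this gives
\begin{equation}\label{eq:mgf}
\E e^{tu^\top Wv}\le\E e^{ta\zeta^\top Q\zeta'}
=\prod_l(1-t^2a^2q_l^2)^{-1/2}\le e^{t^2a^2\|Q\|_F^2}.
\end{equation}
Taking $t=\pm1/(2a\|Q\|_F)$ yields
$\E(u^\top Wv)^4\le Ca^4\|Q\|_F^4$; if $a=0$ then $u^\top Wv=0$. We sum
over pairs of vectors from an orthonormal eigenbasis of $G$. By
Minkowski's inequality,
\begin{equation}\label{eq:fourth}
(\E\|W\|_F^4)^{1/2}\le C(\tr G)^2\|Q\|_F^2\le Cr^2\|Q\|_F^2 .
\end{equation}

Let $\gamma=\mathcal N(0,I_p/r)$ and
$\mathcal B_l=\{z:z^\top Gz\le l^2\sigma^2\}$. By Markov's inequality
$\gamma(\mathcal B_2)\ge3/4$. Choose unit vectors with
$u_0^\top Wv_0=\|W\|$. Both $u_0+\mathcal B_2$ and $v_0+\mathcal B_2$
lie in $\mathcal B_3$. Hence
\begin{align*}
\iint_{\mathcal B_3^2}e^{tu^\top Wv}\,d\gamma\,d\gamma
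&\ge\iint_{\mathcal B_2^2}
e^{t(u_0+z)^\top W(v_0+z')-ru_0^\top z-rv_0^\top z'-r}\,
d\gamma(z)\,d\gamma(z')\\
&\ge\tfrac9{16}\,e^{t\|W\|-r},
\end{align*}
by Jensen's inequality and the symmetry of $\mathcal B_2$.

Take $t=r/(18\sigma^2b)$. On $\mathcal B_3^2$ we have $a\le9\sigma^2$,
so \eqref{eq:mgf} applies and its right side is at most $e^{r/4}$. Thus
$\E e^{t\|W\|}\le\frac{16}9e^{5r/4}\le e^{2r}$, and
\[
\P(\|W\|>\lambda b)\le e^{2r-\lambda r/(18\sigma^2)}
\le e^{-\lambda r/(36\sigma^2)}.
\]
We conclude with \eqref{eq:fourth}, the Cauchy--Schwarz inequality and
$r^2e^{-\lambda r/(144\sigma^2)}\le r^2e^{-r/2}\le C$.
\end{proof}

\begin{lem}[Increments along the ordered sample]\label{lem:spacings}
Let $P\in\cP_{s,r}(L,\sigma,\rho)$. Put
$D_l=n^{-1}\sum_{i=1}^{n-l}|m_{(i+l)}-m_{(i)}|^2$, with $D_l=0$ for
$l\ge n$. Then
\[
\E D_l\le L^2(l/n)^{2s}+\rho,\qquad
\Var D_1\le C(\E D_1)^{1/2}/n .
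\]
Moreover, for every power of two $k<N$,
\[
\frac1n\E\bigl(\|(I-\Pi_k)M_A\|_F^2+\|(I-\Pi_k)M_B\|_F^2\bigr)
\le L^2k^{-2s}+\rho .
\]
\end{lem}

\begin{proof}
Let $l<n$. Summing over the pairs of sample points with exactly $l-1$
points between them,
\[
\E D_l=\int_0^1\omega(h)\,(n-1)\binom{n-2}{l-1}h^{l-1}(1-h)^{n-1-l}\,dh .
\]
The weight is the Beta$(l,n-l)$ density, whose mean is $l/n$. Since
$2s\le1$, Jensen's inequality gives the first claim.

Let $x_i=|m_{(i+1)}-m_{(i)}|^2$, with $x_0=x_n=0$. Deleting the
observation of rank $i$ changes the sum of squared consecutive
increments by at most $x_{i-1}+x_i$. By the Efron--Stein inequality,
\[
\Var(nD_1)\le4\E\sum_ix_i^2
\le4\Bigl(\E\sum_ix_i\Bigr)^{1/2}\Bigl(\E\sum_ix_i^3\Bigr)^{1/2}.
\]
Assumption~\ref{A2} gives $\E\sum_ix_i^3\le64nL^6$, and the second claim
follows.

Each slice $I$ has $q$ or $q+1$ elements, where
$q=\lfloor N/k\rfloor\ge1$. For vectors $a_i$ with mean $\bar a$ on $I$,
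we have
$\sum_{i\in I}|a_i-\bar a|^2=|I|^{-1}\sum_{i<i'\in I}|a_i-a_{i'}|^2$. So
the quantity in the last claim is at most $q^{-1}\sum_{l=1}^q\E D_{2l}$.
It remains to note that $2q/n\le1/k$.
\end{proof}

\begin{lem}[Bound for $R_n$]\label{lem:R}
Let $P\in\cP_{s,r}(L,\sigma,\rho)$ and $a_n=n^{-2s}+\rho$. Then
$\E\|R_n\|_F^2\le C(a_n^2+r\sqrt{a_n}/n)$.
\end{lem}

\begin{proof}
Note that $1/n\le a_n\le2$. The first term of $R_n$ has Frobenius norm
at most $D_1$, and Lemma~\ref{lem:spacings} gives
$\E D_1^2\le C(a_n^2+\sqrt{a_n}/n)$. By conditioning on $\mathcal F$,
the second term has mean square at most $Cr\E D_1/n\le Cra_n/n$.

Let $\bar m$ be the mean of all the $m(Y_i)$, and $\bar d$ the mean of
the $d_i$. Then $\bar m_A=\bar m-\bar d/2$, $\bar m_B=\bar m+\bar d/2$
and $|\bar d|^2\le2D_1$. So $|\bar m_A|^2$ and $|\bar m_B|^2$ are at
most $2|\bar m|^2+D_1$. Since $\E|\bar m|^4\le3L^4/n^2$, the last term
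of $R_n$ has mean square at most $C(n^{-2}+\E D_1^2+ra_n/n)$.
\end{proof}

\begin{lem}[Approximation by step functions]\label{lem:step}
Let $P\in\cP_{s,r}$. Let $\bar g_k$ be obtained by averaging $g$ on $k$
consecutive intervals of length $1/k$. Then
$\int_0^1|g-\bar g_k|^2\le L^2k^{-2s}$.
\end{lem}

\begin{proof}
The integral equals $k\sum_I\iint_{u<v\in I}|g(u)-g(v)|^2du\,dv$, where
$I$ runs over the intervals. This is at most
$k\int_0^{1/k}\omega(h)\,dh$.
\end{proof}

\begin{lem}[Stability of the assumptions]\label{lem:neighbor}
Let $P$ satisfy Assumption~\ref{A1} with $G=\sigma^2I$, and let
$P'\in\mathcal V_\eta(P)$ with $\eta\le1$. Then, almost surely,
\[
\bigl|\E_{P'}[X\vert Y]-\E_P[X\vert Y]\bigr|\le\sigma\eta,\qquad
\|\Gamma_{P'}(Y)-\Gamma_P(Y)\|\le C\eta .
\]
Moreover, $P'$ satisfies the moment generating function bound of
Assumption~\ref{A1} with $G=36\sigma^2I$.
\end{lem}

\begin{proof}
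All expectations are conditional on $Y$. Let $v$ be a unit vector and
$z=v^\top(X-\E_P[X\vert Y])$. Then $\E_Pz^2\le\sigma^2$ and
$\E_Pe^{z^2/(4\sigma^2)}\le\sqrt2$. The first two claims follow from
$|\E_{P'}f-\E_Pf|\le\eta(\E_Pf^2)^{1/2}$, applied to $f=z$ and $f=z^2$.

By the Cauchy--Schwarz inequality,
$\E_{P'}e^{z^2/(8\sigma^2)}\le2^{3/4}<2$. Hence
$\E_{P'}z^{2j}\le j!\,(8\sigma^2)^j$ for all $j\ge0$. Let $z'$ be an
independent copy of $z$ under $P'$. Since $(2j)!\ge2^j(j!)^2$,
\[
\E_{P'}e^{t(z-\E_{P'}z)}\le\E e^{t(z-z')}
\le\sum_{j\ge0}\frac{j!\,(32\sigma^2t^2)^j}{(2j)!}
\le e^{16\sigma^2t^2}.\qedhere
\]
\end{proof}

\begin{lem}[Lower bounds from a Gaussian submodel]\label{lem:gauss}
For every estimator $\tS$:
\begin{enumerate}
\item[(a)] $\sup_{P\in\cP^u_{s,r}}\E\|\tS-\Sigma\|^2\ge c\min(1,r/n)$;
\item[(b)] if $r\ge2$, then
$\sup_{P\in\cP^u_{s,r}}\E\|\tS-\Sigma-\bar\Psi_n\|_F^2
\ge c\,(r/n)\min(1,r/n)$.
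\end{enumerate}
\end{lem}

\begin{proof}
Let $Y$ be uniform and $X=\theta\psi(Y)+\sigma\zeta$, with
$\zeta\sim\mathcal N(0,I_r)$ independent of $Y$. Then
$\Sigma=\theta\theta^\top$ and $\omega(h)\le4|\theta|^2h$. So the law is
in $\cP^u_{s,r}$ whenever $|\theta|\le L/2$.

Put $\beta=\min(\sigma/\sqrt n,L/(6\sqrt r))$. Draw $\theta$ uniformly
from $\theta^0+\{\pm\beta\}^r$, where $\theta^0$ is $0$ or $(L/3)e_1$.
The statistic $z=n^{-1}\sum_i\psi(Y_i)X_i$ is sufficient, with law
$\mathcal N(\theta,\sigma^2I_r/n)$. Let $\theta'$ be a draw from the
posterior, conditionally independent of $\theta$ given the data. The
triples $(\theta_l,\theta_l',z_l)$, $l\le r$, are independent. Since
$n\beta^2\le\sigma^2$,
\[
\E(\theta_l-\theta_l')^2
=2\beta^2\,\E\cosh^{-2}\bigl(n\beta(z_l-\theta^0_l)/\sigma^2\bigr)
\ge c\beta^2 .
\]
The Bayes risk for a target $\Phi(\theta,z)$ equals
$\frac12\E\|\Phi(\theta,z)-\Phi(\theta',z)\|_F^2$. We shall also use
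\[
\|xx^\top-yy^\top\|_F^2=\|\sym((x-y)(x+y)^\top)\|_F^2
\ge\tfrac12|x-y|^2|x+y|^2 .
\]

For (a), take $\theta^0=(L/3)e_1$. Then $|\theta+\theta'|\ge L/3$, so
the Bayes risk in Frobenius norm is at least
$cr\beta^2\ge c\min(1,r/n)$. To pass to the operator norm, replace $\tS$
by the nearest matrix $\theta\theta^\top$ of the family in that norm.
Differences of such matrices have rank at most two, so the new Frobenius
error is at most $2\sqrt2\|\tS-\Sigma\|$.

For (b), take $\theta^0=0$, and put $w=z-\theta$ and $w'=z-\theta'$.
Then
\[
\Sigma+\bar\Psi_n=\theta\theta^\top+\theta w^\top+w\theta^\top
=zz^\top-ww^\top .
\]
Since $\E[w_lw_l']=\E(\E[w_l\vert z])^2\ge0$, we have
$\E(w_l+w_l')^2\ge2\sigma^2/n$. By independence of the coordinates, the
Bayes risk is at least
\[
\frac14\sum_{l\ne l'}\E(w_l-w_l')^2\,\E(w_{l'}+w_{l'}')^2
\ge c\,r(r-1)\beta^2/n.\qedhere
\]
\end{proof}

The last lemma combines the random sign perturbations of
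\citet{bickel1988} and \citet{robins2009} with a packing of directions.
Its laws have Gaussian $X$ and satisfy \eqref{eq:model} with a single
index.

\begin{lem}[Lower bound from a rough curve]\label{lem:rough}
Let $r\le n$. There is a finite subset of $\cP^u_{s,r}$ on which
$V(P)\le Crn^{-2s/3}$, and on which every estimator satisfies
\[
\max_P\E\|\tS-\Sigma\|^2\ge c\,(r/n^2)^{4s/(1+4s)} .
\]
\end{lem}

\begin{proof}
Let $v_1,\ldots,v_M$ be a maximal family in $\{\pm r^{-1/2}\}^r$ with
$|v_a^\top v_b|\le2^{-1/2}$ for $a\ne b$. By Hoeffding's inequality,
each $v_a$ excludes a fraction at most $2e^{-r/4}$ of the cube. Hence
$M+1\ge1+e^{r/4}/2\ge e^{r/8}$.

Put $k=\lceil(n^2/r)^{1/(1+4s)}\rceil$, $\sigma_0=\sigma/6$ and
$\kappa=\min(1/2,L/\sigma)\,k^{-s}$. Under $P_0$, let
$X\sim\mathcal N(0,\sigma_0^2I_r)$ be independent of a uniform $Y$.
Define
\[
\frac{dP_{a,\varepsilon}}{dP_0}(x,y)
=1+\kappa\,\phi_\varepsilon(y)\sign(v_a^\top x).
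\]
Both marginals are unchanged, and
\[
m(y)=\sqrt{2/\pi}\,\sigma_0\kappa\,\phi_\varepsilon(y)\,v_a,\qquad
\Sigma=\Sigma_a:=(2/\pi)\sigma_0^2\kappa^2v_av_a^\top .
\]
By \eqref{eq:phi}, and by Lemma~\ref{lem:neighbor} applied in $\R^r$
with $\sigma_0$, these laws belong to $\cP^u_{s,r}$. As $k\ge n^{1/3}$,
\eqref{eq:Vbound} gives $V\le Cr\kappa^2\le Crn^{-2s/3}$. The matrices
$\Sigma_0=0,\Sigma_1,\ldots,\Sigma_M$ are at mutual distance at least
$c\kappa^2$ in operator norm.

Let $\bar P_0=P_0^{\otimes n}$, and let $\bar P_a$ be the average of
$P_{a,\varepsilon}^{\otimes n}$ over $\varepsilon$. With independent
uniform sign vectors $\varepsilon,\varepsilon'$,
\[
\int\Bigl(\frac{d\bar P_a}{d\bar P_0}\Bigr)^2d\bar P_0
=\E\Bigl(1+\frac{\kappa^2}k\,\varepsilon^\top\varepsilon'\Bigr)^n
\le\cosh^k\Bigl(\frac{n\kappa^2}k\Bigr)
\le e^{n^2\kappa^4/(2k)}\le e^{r/32}.
\]
Let $E_a$ be the event that $\Sigma_a$ is the matrix nearest to $\tS$ in
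operator norm, with ties broken by index. Two applications of the
Cauchy--Schwarz inequality give
\[
\frac1{M+1}\sum_{a=0}^M\bar P_a(E_a)
\le\frac{e^{r/64}}{M+1}\sum_{a=0}^M\sqrt{\bar P_0(E_a)}
\le\frac{e^{r/64}}{\sqrt{M+1}}\le e^{-3/64}.
\]
So under one of the laws the error is at least $c\kappa^2$ with
probability at least $1-e^{-3/64}$. Finally,
$\kappa^4\ge c(r/n^2)^{4s/(1+4s)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel and Ritov(1988)]{bickel1988}
Bickel, P.~J. and Ritov, Y. (1988). Estimating integrated squared
density derivatives: sharp best order of convergence estimates.
\emph{Sankhy\=a Ser. A}, 50:381--393.

\bibitem[Cai and Low(2005)]{cai2005}
Cai, T.~T. and Low, M.~G. (2005). Nonquadratic estimators of a quadratic
functional. \emph{The Annals of Statistics}, 33:2930--2956.

\bibitem[Cai and Low(2006)]{cai2006}
Cai, T.~T. and Low, M.~G. (2006). Optimal adaptive estimation of a
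quadratic functional. \emph{The Annals of Statistics}, 34:2298--2325.

\bibitem[Cai and Zhang(2018)]{cai2018}
Cai, T.~T. and Zhang, A. (2018). Rate-optimal perturbation bounds for
singular subspaces with applications to high-dimensional statistics.
\emph{The Annals of Statistics}, 46:60--89.

\bibitem[Catoni and Giulini(2017)]{catoni2017}
Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds
for matrices, vectors, and linear least squares regression.
arXiv:1712.02747.

\bibitem[Da~Veiga and Gamboa(2013)]{dg2013}
Da~Veiga, S. and Gamboa, F. (2013). Efficient estimation of sensitivity
indices. \emph{Journal of Nonparametric Statistics}, 25:573--595.

\bibitem[Da~Veiga et~al.(2023)]{dgklp2023}
Da~Veiga, S., Gamboa, F., Klein, T., Lagnoux, A., and Prieur, C. (2023).
Sensitivity analysis from a single input/output sample.
arXiv:2303.17832.

\bibitem[Da~Veiga et~al.(2017)]{dls2017}
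Da~Veiga, S., Loubes, J.-M., and Sol\'is, M. (2017). Efficient
estimation of conditional covariance matrices for dimension reduction.
\emph{Communications in Statistics -- Theory and Methods}, 46.
arXiv:1110.3238.

\bibitem[Dette and Han(2026)]{dette2026}
Dette, H. and Han, F. (2026). Efficient estimation of measures of
functional dependence. arXiv:2610.25421.

\bibitem[Gayraud and Tribouley(1999)]{gayraud1999}
Gayraud, G. and Tribouley, K. (1999). Wavelet methods to estimate an
integrated quadratic functional: adaptivity and asymptotic law.
\emph{Statistics \& Probability Letters}, 44:109--122.

\bibitem[Gill and Levit(1995)]{gill1995}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem[Hsing and Carroll(1992)]{hsing1992}
Hsing, T. and Carroll, R.~J. (1992). An asymptotic theory for sliced
inverse regression. \emph{The Annals of Statistics}, 20:1040--1061.

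\bibitem[Klein and Rochet(2023)]{klein2023}
Klein, T. and Rochet, P. (2023). Efficiency of the averaged rank-based
estimator for first order Sobol index inference. arXiv:2306.05842.

\bibitem[Koltchinskii et~al.(2011)]{klt2011}
Koltchinskii, V., Lounici, K., and Tsybakov, A.~B. (2011). Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{The Annals of Statistics}, 39:2302--2329.

\bibitem[Laurent(1996)]{laurent1996}
Laurent, B. (1996). Efficient estimation of integral functionals of a
density. \emph{The Annals of Statistics}, 24:659--681.

\bibitem[Li(1991)]{li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association}, 86:316--327.

\bibitem[Lin et~al.(2021)]{lin2021}
Lin, Q., Li, X., Huang, D., and Liu, J.~S. (2021). On the optimality of
sliced inverse regression in high dimensions. \emph{The Annals of
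Statistics}, 49:1--20.

\bibitem[Lin et~al.(2018)]{lin2018}
Lin, Q., Zhao, Z., and Liu, J.~S. (2018). On consistency and sparsity
for sliced inverse regression in high dimensions. \emph{The Annals of
Statistics}, 46:580--610.

\bibitem[Liu et~al.(2017)]{liu2017}
Liu, L., Mukherjee, R., Newey, W.~K., and Robins, J.~M. (2017).
Semiparametric efficient empirical higher order influence function
estimators. arXiv:1705.07577.

\bibitem[Loubes et~al.(2020)]{loubes2020}
Loubes, J.-M., Marteau, C., and Sol\'is, M. (2020). Rates of convergence
in conditional covariance matrix with nonparametric entries estimation.
\emph{Communications in Statistics -- Theory and Methods},
49:4536--4558.

\bibitem[McClean et~al.(2024)]{mcclean2024}
McClean, A., Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2024).
Double cross-fit doubly robust estimators: beyond series regression.
arXiv:2403.15175.

\bibitem[Robins et~al.(2009)]{robins2009}
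Robins, J., Tchetgen~Tchetgen, E., Li, L., and van~der Vaart, A. (2009).
Semiparametric minimax rates. \emph{Electronic Journal of Statistics},
3:1305--1321.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy2024}
Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent
matrices and simple tensors via the variational principle.
\emph{Electronic Journal of Probability}, 29.

\bibitem[Zhu and Fang(1996)]{zhu1996}
Zhu, L.-X. and Fang, K.-T. (1996). Asymptotics for kernel estimate of
sliced inverse regression. \emph{The Annals of Statistics},
24:1053--1068.

\bibitem[Zhu et~al.(2006)]{zhu2006}
Zhu, L., Miao, B., and Peng, H. (2006). On sliced inverse regression
with high-dimensional covariates. \emph{Journal of the American
Statistical Association}, 101:630--643.

\end{thebibliography}

\end{document}
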